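# The Price of Pooling: Minimax Limits of Summary-Level Learning from Multimodal Electronic Health Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals that cannot release patient records often release pooled co-occurrence counts. The CLAIME algorithm of Cai, Huang, Nakada, Zhang and Zhou (2024) learns multimodal feature embeddings from such counts, under a fourth-moment condition on the record lengths $T_i$. We show that this condition reflects a limit of the counts themselves. In the same generative model, we prove a minimax lower bound for every estimator that sees the exact pooled table and all record lengths. With a matching upper bound, it shows that the table is worth $(\sum_i T_i^2)^2/\sum_i T_i^4$ patients. This holds when records are long and the number of records at the top length scale exceeds a constant multiple of the vocabulary size $d$. For power-law lengths we find the minimax rate in $n$ at every tail index. When the index is below two, no consistent summary-level estimator exists, although patient-level data give the parametric rate. Moreover, adding $O(d)$ long records to any cohort leaves a table worth only $O(d)$ patients. Normalizing each patient's counts before pooling removes the loss.

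## 1 Introduction

Much representation learning for electronic health records (EHR) starts from a table of co-occurrence counts summed over patients. The table can be shared when the records cannot, and factorizing it yields useful embeddings of codes and clinical concepts (Beam et al., 2018). Building on the log-linear model of Arora et al. (2016), Lu et al. (2023) and Xu et al. (2023) gave estimation and inference guarantees for this approach. Cai et al. (2024) treated two modalities with patient-specific noise. Their algorithm, CLAIME, reads only pooled counts, and in their simulations it matches training on patient-level data.

Their theory assumes that the first and fourth moments of the record lengths are comparable. Healthcare utilization, however, is highly skewed, and a record of length $T$ contributes about $T^2$ pairs to the table. The variance of a weighted mean then suggests the effective sample size $(\sum T_i^2)^2/\sum T_i^4$ of Kish (1965). That calculation concerns one estimator. The table is an exact integer matrix to which each patient contributes a rank-one term, so another estimator might identify the long records and subtract them. Theorem 3.3(b) below shows that this is sometimes possible.

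Related lower bounds do not settle the matter, because they give the estimator the full data. Examples are those of Song et al. (2026) for shared subspaces and of Yan et al. (2026) for federated EHR topic models with equal record lengths. To our knowledge, no earlier result separates pooled counts from patient-level data in a log-linear embedding model.

In this paper we prove such a separation and determine its size. Once there are of order $d$ records at the top length scale, no processing of the table improves on Kish's sample size. In particular, without the fourth-moment condition, the error bound of Cai et al. fails for every summary-level algorithm.

A Gaussian approximation of the table would not give this result, since Gram matrices need about $d^3$ summands to become Gaussian (Bubeck et al., 2016). We instead couple two cohorts with different embeddings so that their tables agree exactly. Several ingredients are borrowed. Combining a coupling with smoothness under shifts follows Mineka (1973) and Röllin and Ross (2015). Short integer combinations of random vectors play a similar role in Agrawal et al. (2013), for discrete Gaussians. That linearly many vectors can suffice is suggested by the representation theory of quadratic forms (Hsia et al., 1978), though we do not use that theory. The new technical step is a dimension-free smoothness bound for the table of $O(d)$ non-Gaussian records.

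Section 2 describes the model and two estimators, Section 3 states the results, and Section 4 discusses them. All proofs are in the Supplementary Material.

## 2 Method

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ are the operator norm, the Frobenius norm and the largest row norm, and $s_j(\cdot)$ is the $j$th singular value. For orthonormal frames, $\|\sin\Theta(U,U')\|_F=\|UU^\top-U'U'^\top\|_F/\sqrt2$. Let $H=I_d-\mathbf 1\mathbf 1^\top/d$.

### 2.1 Model Assumptions

We use the model of Cai et al. with $d$ features in each modality $M\in\{1,2\}$. Independently for patients $i\in[n]$,

$$
z_i^{(M)}=V_Mc_i+\epsilon_i^{(M)},\qquad \pi_i^{(M)}=\operatorname{softmax}(z_i^{(M)}),\qquad x_i^{(M)}\sim\operatorname{Mult}(T_i^{(M)},\pi_i^{(M)}).
$$

Here $c_i\sim N(0,I_p)$ and $\epsilon_i^{(M)}\sim N(0,\Sigma_M)$ are independent, and the two count vectors are independent given the logits and lengths. The target is an orthonormal basis $U_M$ of the column space of $V_M\in\mathbb R^{d\times p}$.

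The *pooled table* is

$$
S=\sum_{i=1}^n\tilde x_i\tilde x_i^\top,\qquad \tilde x_i=(1,x_i^{(1)},x_i^{(2)})\in\mathbb Z^{2d+1}.
$$

An estimator is *summary-level* if it is a function of $S$ and the lengths $(T_i^{(M)})_{i,M}$. The within-modality, cross-modality and cross-patient counts used by CLAIME are all functions of $S$. So is the concatenated pointwise mutual information matrix.

### 2.2 Pooled and Normalized Moment Estimators

Let $\Gamma$ be the covariance of $(z_i^{(1)},z_i^{(2)})$. Put $y=(d\pi_i^{(1)}-\mathbf 1,\ d\pi_i^{(2)}-\mathbf 1)$ and $F(\Gamma)=\mathbb E\,yy^\top$. Patient $i$ has pair counts

$$
C_i^{MM'}=x_i^{(M)}x_i^{(M')\top}-\mathbb I\{M=M'\}\operatorname{diag}(x_i^{(M)}),
$$

whose entries sum to a number $w_i^{MM'}$ determined by the lengths. Two unbiased estimates of $F(\Gamma)$ have blocks

$$
\widehat F_{\rm pool}^{MM'}=d^2H\,\frac{\sum_iC_i^{MM'}}{\sum_iw_i^{MM'}}\,H,\qquad
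\widehat F_{\rm norm}^{MM'}=\frac{d^2}{n}H\sum_i\frac{C_i^{MM'}}{w_i^{MM'}}\,H .
$$

Given either one, we minimize $\|\widehat F-F(\Gamma)\|_F$ over the parameter set of Assumption 3.1 and return the fitted column spaces. This is the classical minimum-distance method. Only the pooled version is summary-level.

## 3 Theoretical Analysis

### 3.1 Theoretical Properties of Pooled Tables

Throughout, $C_0$ is a sufficiently large absolute constant and $t_0=d^{C_0}$.

**Assumption 3.1.** For a given $\theta\in(0,1]$, the parameter lies in the set $\mathcal P$ where, for $M=1,2$, we have $V_M^\top\mathbf 1=0$, $\Sigma_M\mathbf 1=0$ and

$$
\theta\le s_p^2(V_M)\le s_1^2(V_M)\le2\theta,\quad \|V_M\|_{2,\infty}^2\le\frac{5\theta p}{d},\quad \max_w(\Sigma_M)_{ww}\le\frac{5p}{d},\quad\|\Sigma_M\|\le2 .
$$

These are the incoherence and noise upper bounds of Cai et al., whose signal scaling corresponds to $\theta\asymp1/p$. The instances in our lower bound also have $s_p(\Sigma_M)\ge1$, in line with their lower bound on the noise.

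**Assumption 3.2.** $d\ge C_0p^2\log^2(2d)$.

This is implied by their asymptotic regime.

**Assumption 3.3.** Patient $i$ has a known scale $\lambda_i\in\{1,2,4,\dots\}$. The lengths $T_i^{(M)}$ are uniform on $\{\lambda_i+1,\dots,2\lambda_i\}$, and are independent of each other and of the logits.

The scales are arbitrary, so any profile of record lengths is allowed up to a factor of two. Let $k_t$ be the number of patients of scale $t$, and $n_{>t}$ the number of larger scale. Define

$$
N=\frac{(\sum_i\lambda_i^2)^2}{\sum_i\lambda_i^4},\qquad
N_t=\frac{\big(\sum_{i:\lambda_i\le t}(\lambda_i\vee t_0)^2\big)^2}{\sum_{i:t_0\le\lambda_i\le t}\lambda_i^4}.
$$

Thus $N$ is Kish's sample size, and $N_t$ is its analogue after the records above scale $t$ are removed. The summary-level minimax risk is

$$
R_{\rm sum}=\inf_{\widehat U}\sup_{\mathcal P}\ \mathbb E\max_{M}\|\sin\Theta(\widehat U_M,U_M)\|_F^2 ,
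$$

where the infimum is over summary-level estimators. The patient-level risk $R_{\rm pat}$ takes the infimum over all estimators. Assumptions 3.1–3.3 are in force in every statement below.

**Theorem 3.1.** For every scale $t\ge t_0$ with $k_t\ge C_0d$,

$$
R_{\rm sum}\gtrsim1\wedge\frac{p}{\theta\,(n_{>t}+N_t)} .
$$

The proof is in Supplementary S2.1. It bounds a Bayes risk, so the conclusion also holds for some deterministic choice of lengths in the stated intervals. The next theorem, proved in Supplementary S2.2, gives upper bounds.

**Theorem 3.2.** The pooled and normalized estimators attain, respectively,

$$
R_{\rm sum}\lesssim\frac{\sum_i\lambda_i^4(p+d^2/\lambda_i)^2}{\theta^2(\sum_i\lambda_i^2)^2},\qquad
R_{\rm pat}\lesssim\frac{\sum_i(p+d^2/\lambda_i)^2}{\theta^2n^2}.
$$

Also $R_{\rm pat}\gtrsim1\wedge p/(\theta n)$.

Taking $t$ to be the largest scale gives the following.

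**Corollary 3.1.** Suppose that every $\lambda_i\ge t_0$ and that at least $C_0d$ patients have the largest scale. Then

$$
1\wedge\frac{p}{\theta N}\lesssim R_{\rm sum}\lesssim\frac{p^2}{\theta^2N},\qquad
1\wedge\frac{p}{\theta n}\lesssim R_{\rm pat}\lesssim\frac{p^2}{\theta^2n}.
$$

For fixed $p$ and $\theta$, pooling therefore multiplies the minimax risk by a factor of order $n/N$. This holds uniformly in $d$, $n$ and the scales, with no logarithmic gap.

### 3.2 Comparison with Patient-Level Learning

The first comparison is for power-law lengths, where most records are short.

**Corollary 3.2.** Fix $d,p,\theta$ and $\alpha>0$. Let $\lambda_i$ be the least power of two that is at least $(n/i)^{1/\alpha}$. As $n\to\infty$, the risks have the following exact orders, with constants depending on the fixed quantities.

| | $\alpha>4$ | $\alpha=4$ | $2<\alpha<4$ | $\alpha=2$ | $\alpha<2$ |
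|---|---|---|---|---|---|
| $R_{\rm sum}$ | $1/n$ | $(\log n)/n$ | $n^{-(2-4/\alpha)}$ | $1/\log^2n$ | $1$ |
| $R_{\rm pat}$ | $1/n$ | $1/n$ | $1/n$ | $1/n$ | $1/n$ |

The second comparison shows that enrolling more patients can destroy information, even though they follow the same model.

**Theorem 3.3.** Take any cohort of $n$ patients and add $k$ patients of scale $t>\max_{i\le n}\lambda_i\vee t_0$.

(a) If $k\ge C_0d$ and $kt^2\ge\sum_{i\le n}(\lambda_i\vee t_0)^2$, then the enlarged cohort has $R_{\rm sum}\gtrsim1\wedge p/(\theta k)$, however large $n$ is.

(b) If $k<2d$, then the original table can be recovered exactly from the enlarged one, with probability tending to one as $t\to\infty$, uniformly over $\mathcal P$.

Both results are proved in Supplementary S2.3. In part (b) we have $N\to k$, yet the original cohort loses nothing. Hence Kish's formula alone is not a lower bound, and the requirement $k_t\ge C_0d$ in Theorem 3.1 is optimal up to the constant.

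**Remark 3.1.** Theorem 3.3 of Cai et al. cannot be freed of the fourth-moment comparisons in their Assumption 3.4 by any change of summary-level algorithm. To see this, let $d\to\infty$, $p=\lfloor\log d\rfloor$, $\theta=1/p$ and $n=d^7$. Give these $n$ patients a common scale $\lambda\ge t_0$. Add $k=\lceil C_0d\rceil$ patients of a scale $t$ with $10\le kt^2/(n\lambda^2)\le40$.

For every realization, the mean length in each modality lies in $[\lambda,3\lambda]$, the mean squared length is of order $\lambda^2$, and the mean of $T_i^{(1)}T_i^{(2)}$ is at least $9\lambda^2$. Their other conditions on the lengths and dimensions therefore hold. Their bound would give squared error $O(p^6\log^2d/d^2)$, whereas part (a) gives $R_{\rm sum}\gtrsim p^2/d$.

## 4 Discussion and Conclusion

Pooled co-occurrence counts lose information when record lengths are skewed, and a central analyst cannot undo the loss. The remedy lies with the site that builds the table. The matrix $\widehat F_{\rm norm}$ is also a sum over patients, has essentially the same size, and attains the patient-level rate of Corollary 3.1.

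Our bounds leave a factor $p/\theta$ between them, and we have not optimized the exponent in $t_0$. When fewer than $C_0d$ records dominate, we do not determine the optimal dependence on $d$. We make no computational claim for the minimum-distance step. Finally, like the theory of Cai et al., our results concern counts over whole records. Counts within time windows weight patients differently and need a separate analysis.

---

# Supplementary Material

## S1 Notation

Let $\mathrm{TV}$ be total variation distance and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Applied to random variables, these compare the laws. Recall that $h$ is a metric, that $\mathrm{TV}\le h$, and that $h^2$ is jointly convex and subadditive over products. The constants below are fixed in the order $K,\varepsilon,C_1,\varepsilon_*,C_0$, and none depends on a later one.

Put $\sigma^2=p/d$ and $\tau_t=t\sigma/d$. Then $\sigma^2\le d^{-1/2}$ and $\tau_t\ge t/d^{3/2}$. On $\mathcal P$, each logit has variance at most $10\sigma^2$. The logits of a modality sum to zero, so $d^{-1}\sum_we^{z_w}\ge1$. Hence, for each fixed $q$,

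$$
\|d\pi_w-1\|_{L^q}\lesssim\sigma,\qquad\|(d\pi_w)^{-1}\|_{L^q}\lesssim1.\tag{S1}
$$

**The hard family.** Let $U_0\in\mathbb R^{d\times p}$ have unit columns with disjoint supports of size $2\lfloor d/(4p)\rfloor$. In each column the nonzero entries have equal magnitude, and half are positive. Among the remaining features choose $J=\lfloor d/4\rfloor$ disjoint pairs, labelled $(2j-1,2j)$. For $\omega\in\{\pm1\}^J$ and $0<\beta\le\sqrt{\theta/p}$, set

$$
V_1=\sqrt\theta\,U_0+\beta\sigma\sum_{j=1}^J\omega_j(e_{2j-1}-e_{2j})e_1^\top,\qquad V_2=\sqrt\theta\,U_0,\qquad\Sigma_M=U_0U_0^\top+\sigma^2H .
$$

These parameters lie in $\mathcal P$, since $\|U_0\|_{2,\infty}^2\le4p/d$ and $2J\beta^2\sigma^2\le\theta$. When analysing this family we replace $\sigma^2H$ by $\sigma^2I$, which does not change the law of $\pi$.

**One pair of features.** Let $P_+$ and $P_-$ correspond to sign vectors that differ in one pair, say features 1 and 2. For one patient, let $\gamma$ be the first coordinate of $c$. The two logits are $b\pm\zeta$. Given $c$, the variables $b\sim N(0,\sigma^2/2)$ and $\zeta\sim N(\pm\beta\sigma\gamma,\sigma^2/2)$ are independent of each other and of all other logits. Define

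$$
B=b+\log\cosh\zeta,\qquad s=x_1^{(1)},\qquad r=x_1^{(1)}+x_2^{(1)},\qquad\xi=2s-r,
$$

and let $\eta=(1,r,\text{the other }2d-2\text{ counts})\in\mathbb Z^{2d}$.

Let $\mathcal F$ be generated by $c$, $B$, the other logits and $\eta$. These variables have the same joint law under $P_+$ and $P_-$. Given $\mathcal F$, the density of $\zeta$ is

$$
\nu_\pm(\zeta)\propto\exp\{-\Psi(\zeta)\pm2\beta\gamma\zeta/\sigma\},\qquad\Psi(\zeta)=\frac{\zeta^2+(B-\log\cosh\zeta)^2}{\sigma^2}.\tag{S2}
$$

Given also $\zeta$, we have $s\sim\operatorname{Bin}(r,\rho)$ with $\rho=(1+\tanh\zeta)/2$. Since $\Psi$ is even, conditioning on $|\zeta|$ gives

$$
|\mathbb E[\tanh\zeta\mid\mathcal F]|\le2\beta|\gamma|\,\mathbb E[\zeta^2\mid\mathcal F]/\sigma.\tag{S3}
$$

For several patients, $\mathcal F$ denotes the join of their $\sigma$-fields.

**Moves.** For a set $G$ of patients, let

$$
\Xi_G=\sum_{i\in G}\big(\xi_i\eta_i/2,\ \xi_i^2/8\big),\qquad\mathcal D_G=\big((\eta_i)_{i\in G},\,\Xi_G\big).
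$$

We call the last coordinate of $\Xi_G$ its quadratic coordinate. The table $S$ and all lengths are functions of $\mathcal D_{[n]}$.

A *move* $s\mapsto s+\kappa$ with $\kappa\in\mathbb Z$ keeps $\eta$ fixed and changes $\Xi$ by $(\kappa\eta,\ \kappa(\xi+\kappa)/2)$. This change lies in the lattice

$$
\mathbb L=\{(u,q)\in\mathbb Z^{2d}\times\tfrac12\mathbb Z:\ 2q\equiv u_1+u_2\pmod 2\}.
$$

Write $\mathcal D_G+v$ for the result of adding $v$ to $\Xi_G$, and define the overlap $\operatorname{ov}_G(v)=1-\mathrm{TV}(\mathcal D_G+v,\mathcal D_G)$.

For $t\ge t_0$, let $\Omega_t=\mathbb E\,\eta\eta^\top$ for a patient of scale $t$, and put

$$
\|(u,q)\|_t^2=\frac{u^\top\Omega_t^{-1}u}{d\tau_t^2}+\frac{q^2}{\tau_t^4}.
$$

Any real vector can be rounded to $\mathbb L$ with coordinate errors at most $1/2$. By Lemma S3.2, the rounding error has norm at most $1/4$ for every $t\ge t_0$.

## S2 Proof of Section 3

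### S2.1 Lower Bound for Pooled Tables

The proof rests on two propositions, proved in S3. The first bounds the change in $\Xi$ when one patient is switched from $P_+$ to $P_-$. The second shows that long records can absorb such a change.

**Proposition S2.1.** Let a patient have scale $\lambda$, and put $\bar\lambda=\lambda\vee t_0$. There is a coupling of the records under $P_+$ and $P_-$ with the same $\eta$, such that the difference $\Delta\in\mathbb L$ of their contributions to $\Xi$ satisfies, for every scale $t\ge\bar\lambda$,

$$
\|\mathbb E\Delta\|_t\lesssim\frac{\beta\bar\lambda^2}{\sqrt d\,t^2},\qquad\mathbb E\|\Delta\|_t^2\lesssim\Big(\beta^2+\frac\beta d\Big)\frac{\bar\lambda^2}{t^2}.
$$

**Proposition S2.2.** There is an absolute integer $C_1$ with the following property. Let $G$ consist of $k\ge C_1d$ patients of scale $t\ge t_0$ drawn from $P_+$, and suppose $C_1d\beta^2\le1$. Then for all $v\in\mathbb L$,

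$$
h^2(\mathcal D_G+v,\mathcal D_G)\lesssim\frac dk\,(1+\|v\|_t^2).
$$

**Proof of Theorem 3.1.** Call the given scale $t_*$. Write $N_*=N_{t_*}=W^2/\Phi$, where

$$
W=\sum_{\lambda_i\le t_*}(\lambda_i\vee t_0)^2,\qquad \Phi=\sum_{t_0\le\lambda_i\le t_*}\lambda_i^4 .
$$

Take $\beta^2=\varepsilon_*\min\{(n_{>t_*}+N_*)^{-1},\theta/p\}$.

*Step 1: choosing the absorbing scales.* Let $t_1=t_0\vee\sqrt{\Phi/(2W)}$. Since $\Phi\le t_*^2W$, we have $t_1\le t_*$. Call a patient *short* if $\lambda_i<t_1$.

The patients with $t_1\le\lambda_i\le t_*$ number at most $W/t_1^2\le2N_*$. They contribute at least $\Phi/2$ to $\Phi$, because short patients contribute either nothing or at most $t_1^2W=\Phi/2$. In particular $d\le k_{t_*}\le2N_*$, so $C_1d\beta^2\le1$ for small $\varepsilon_*$.

Let $\mathcal T$ be the set of scales $t\in[t_1,t_*]$ such that $k_tt\ge k_{t'}t'$ for all $t'\in(t,t_*]$. Each $t\in\mathcal T$ has $k_t\ge k_{t_*}t_*/t$, so

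$$
\sum_{t\in\mathcal T}d/k_t\le2/C_0 .
$$

For any other $t\in[t_1,t_*]$, a maximizer $t'$ of $k_{t'}t'$ over $(t,t_*]$ lies in $\mathcal T$ and satisfies $k_tt^4\le(t/t')^3k_{t'}t'^4$. Summing this geometric series gives $\Phi':=\sum_{t\in\mathcal T}k_tt^4\ge7\Phi/16$.

*Step 2: switching the short patients.* Let $P_0$ be the law under which short patients follow $P_-$ and all others follow $P_+$. Couple the short patients independently by Proposition S2.1, and let $\Delta$ be the total difference. For $t\in\mathcal T$,

$$
\mathbb E\|\Delta\|_t^2\lesssim\frac{\beta^2W^2}{d\,t^4}+\Big(\beta^2+\frac\beta d\Big)\frac W{t^2}.
$$

Put $w_t=k_tt^4/\Phi'$. Rounding the partial sums of $\sum_tw_t\Delta$ to $\mathbb L$ gives $\Delta=\sum_{t\in\mathcal T}\Delta_t$ with $\Delta_t\in\mathbb L$ and $\|\Delta_t-w_t\Delta\|_t\le1/2$.

Given the coupled short records, the law of $\mathcal D_{[n]}$ under $P_0$ is its law under $P_+$ translated by $\Delta$. Assign the translation $\Delta_t$ to the patients of scale $t$. By Proposition S2.2, the two laws of $\mathcal D_{[n]}$ satisfy

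$$
h^2\lesssim\sum_{t\in\mathcal T}\frac d{k_t}\big(1+w_t^2\,\mathbb E\|\Delta\|_t^2\big)\lesssim\frac1{C_0}+\frac{\beta^2W^2}{\Phi}+(d\beta^2+\beta)\frac{Wt_*^2}{\Phi}.
$$

Since $dt_*^4\le\Phi$, we have $Wt_*^2/\Phi\le\sqrt{N_*/d}$. Together with $d\le2N_*$, this gives $h^2\lesssim C_0^{-1}+\sqrt{\varepsilon_*}$.

*Step 3: switching the others.* For one patient, the Kullback–Leibler divergence between $P_+$ and $P_-$ is at most that between the laws of $(\gamma,\zeta)$, which is $4\beta^2$. So the divergence between $P_0$ and $P_-$ is at most $4\beta^2(n_{>t_*}+2N_*)\le8\varepsilon_*$. By Step 2 and Pinsker's inequality, the laws of $\mathcal D_{[n]}$ under $P_+$ and $P_-$ are within total variation $1/2$.

*Step 4: from pairs to subspaces.* Suppose $\omega$ and $\omega'$ differ in $j$ places. The corresponding matrices $V_1$ have orthogonal columns and differ only in the first. The angle between their first columns has cosine

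$$
1-\frac{4j\beta^2\sigma^2}{\theta+2J\beta^2\sigma^2}\ge0 .
$$

Hence $\|\sin\Theta\|_F^2\ge2j\beta^2\sigma^2/\theta$.

Assouad's lemma (van der Vaart, 1998, Lemma 24.3) states the following. If a squared metric is at least $a$ times the Hamming distance on $\{\pm1\}^J$, and neighbouring laws are within total variation $1/2$, then the minimax risk is at least $aJ/16$. Thus $R_{\rm sum}\gtrsim J\beta^2\sigma^2/\theta\asymp\beta^2p/\theta$. ∎

### S2.2 Upper Bounds

**Proof of Theorem 3.2.** We first show that, for parameters in $\mathcal P$,

$$
\|\Gamma'-\Gamma\|_F\le2\|F(\Gamma')-F(\Gamma)\|_F.\tag{S4}
$$

Let $E=\Gamma'-\Gamma$. By Gaussian integration by parts, the derivative of $F$ along the segment from $\Gamma$ to $\Gamma'$ is

$$
\mathbb E[DED]+\tfrac12\mathbb E[\psi y^\top+y\psi^\top].
$$

Here $D=\nabla_zy$ is block diagonal with blocks $d(\operatorname{diag}\pi-\pi\pi^\top)$. Using the $\pi$ and the diagonal block of $E$ that belong to the modality of $w$,

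$$
\psi_w=d\pi_w\Big\{E_{ww}-2(E\pi)_w+2\pi^\top E\pi-\sum_v\pi_vE_{vv}\Big\}.
$$

Let $D_0$ and $\psi_0$ be the values at $z=0$, and let $\mu=\|y\|_\infty$. Every block of $E$ annihilates $\mathbf 1$, so $D_0ED_0=E$. Substituting $\pi=(\mathbf 1+y)/d$ gives

$$
\|D-D_0\|\lesssim\mu(1+\mu),\qquad\|\psi_0\|\lesssim\|E\|_F,\qquad\|\psi-\psi_0\|\lesssim\mu(1+\mu)^2\|E\|_F .
$$

Put $\delta=\sigma\sqrt{\log(2d)}$. Taylor's theorem gives $y_w=z_w+O(\|z\|_\infty^2e^{2\|z\|_\infty})$. So $\|\mu\|_{L^q}\lesssim\delta$ for fixed $q$, and $\|\mathbb Ey\|_\infty\lesssim\delta^2$. The derivative therefore differs from $E$ by $O(\delta+\sqrt d\,\delta^2)\|E\|_F$ in Frobenius norm. This is at most $\|E\|_F/2$ by Assumption 3.2, which proves (S4).

By (S4), the fitted parameter satisfies $\|\widehat\Gamma-\Gamma\|_F\le4\|\widehat F-F(\Gamma)\|_F$. Since $s_p(V_1V_2^\top)\ge\theta$,

$$
\theta\|\sin\Theta(\widehat U_1,U_1)\|_F\le\|(I-\widehat U_1\widehat U_1^\top)V_1V_2^\top\|_F\le\|\widehat\Gamma-\Gamma\|_F,
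$$

and likewise for the second modality.

It remains to bound the variance of $\widehat F$. Condition on the lengths, and for one record and modality let $\hat y=dHx/T$. Given $\pi$, the vector $\hat y-y$ is an average of $T$ independent centred vectors of norm at most $2d$. With (S1), this gives $\mathbb E\|\hat y\|^4\lesssim(p+d^2/T)^2$.

For $M\ne M'$, the matrix $d^2HC_i^{MM'}H/w_i^{MM'}$ equals $\hat y^{(M)}\hat y^{(M')\top}$. For $M=M'$, it differs from $\frac T{T-1}\hat y\hat y^\top$ by a matrix of Frobenius norm at most $d^2/(T-1)$. Its mean squared Frobenius norm is thus $O((p+d^2/\lambda_i)^2)$. The two upper bounds follow from independence and $w_i^{MM'}\asymp\lambda_i^2$.

The lower bound on $R_{\rm pat}$ follows from Steps 3 and 4 above with $\beta^2=\varepsilon_*\min\{1/n,\theta/p\}$. ∎

### S2.3 Power Laws and Added Records

**Proof of Corollary 3.2.** For $t\ge2$ we have $|k_t-(2^\alpha-1)nt^{-\alpha}|\le1$. The largest scale with $k_t\ge C_0d$ is therefore of order $n^{1/\alpha}$ and has $n_{>t}=O(1)$.

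For $q\in\{2,4\}$, the sum $\sum_i\lambda_i^q$ has order $n$, $n\log n$ or $n^{q/\alpha}$ according as $\alpha>q$, $\alpha=q$ or $\alpha<q$. The sums defining $N_t$ have the same orders. Theorems 3.1 and 3.2 then show that $R_{\rm sum}$ has order $1/N$ and $R_{\rm pat}$ has order $1/n$. ∎

**Proof of Theorem 3.3.** Part (a) follows from Theorem 3.1, since $n_{>t}=0$ and $N_t\le4k$.

For (b), write $S=S_0+X^\top X$, where $X$ has the added records $(1,x_i)$ as rows. The original table $S_0$ ranges over a finite set that does not depend on $t$. Output an element $S'$ of this set with $\operatorname{rank}(S-S')\le k$. It suffices to show that each fixed symmetric $E\ne0$ has $\operatorname{rank}(X^\top X+E)>k$ with probability tending to one.

Choose $a=(a_0,a')$ with $a^\top Ea\ne0$ and $a'\ne0$. Since $k<2d$, there are orthonormal $f_1,\dots,f_k\in\mathbb R^{2d}$ orthogonal to $a'$. Let $A$ have columns $a,(0,f_1),\dots,(0,f_k)$, and consider $\det\{A^\top(X^\top X+E)A\}$ as a polynomial in the added counts. At $x_i=x_*+Lf_i$, where $a_0+\langle a',x_*\rangle=0$, it equals $L^{2k}a^\top Ea+O(L^{2k-1})$. So it is a nonzero polynomial of degree at most $2k+2$.

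Add to each count an independent uniform variable on $\{1,\dots,\lceil t^{1/4}\rceil\}$. By Lemma S3.1, this changes the law by $o(1)$ in total variation, uniformly over $\mathcal P$. By the Schwartz–Zippel lemma, the polynomial then vanishes with probability at most $(2k+2)t^{-1/4}$. ∎

## S3 Auxiliary Results

### S3.1 Single Records

**Lemma S3.1.** On $\mathcal P$, a record $x$ of scale $t$ satisfies $\mathrm{TV}(x+u,x)\lesssim\|u\|_1\sqrt{d/t}$ for all $u\in\mathbb Z^{2d}$. The same holds conditionally on any event of probability at least $1/2$ determined by the latent Gaussian variables.

*Proof.* Given $\pi$, we have $P(x-e_w)/P(x)=x_w/(T\pi_w)$ whenever the relevant length satisfies $t+2\le T\le2t$. So the conditional distance for $u=e_w$ is at most $1/t+(t\pi_w)^{-1/2}$. Average using (S1), and apply the triangle inequality. ∎

From here on we work in the hard family. Write a linear form in $\eta$ as

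$$
\langle a,\eta\rangle=a_0+\langle a_1,x^{(1)}\rangle+\langle a_2,x^{(2)}\rangle,
$$

where the first two entries of $a_1$ agree. Put $A_M=\langle a_M,\pi^{(M)}\rangle$, which is $\mathcal F$-measurable.

**Lemma S3.2.** For $t\ge t_0$,

$$
(a^\top\Omega_ta)^{1/2}\asymp|a_0|+t\|A_1\|_{L^2}+t\|A_2\|_{L^2}\gtrsim|a_0|+\tau_t(\|a_1\|+\|a_2\|).
$$

Moreover, a patient of any scale $\lambda\le t$ satisfies $\|\langle a,\eta\rangle\|_{L^4}\lesssim(a^\top\Omega_ta)^{1/2}$.

*Proof.* Fix a modality. Its logit covariance $\Gamma$ satisfies $\sigma^2I\preceq\Gamma\preceq5I$ and $\Gamma_{ww}\le10\sigma^2$. Write $A_M=Y/Z$ with $Y=\sum_wa_{M,w}e^{z_w}$ and $Z=\sum_we^{z_w}$.

The $j$th Wiener chaos component $Y_j$ of $Y$ has squared norm $\tilde a^\top\Gamma^{\circ j}\tilde a/j!$, where $\tilde a_w=a_{M,w}e^{\Gamma_{ww}/2}$. For $j\ge2$, the Schur product theorem gives $\Gamma^{\circ j}\preceq5(10\sigma^2)^{j-1}I\preceq50\Gamma$. Nelson's hypercontractive inequality (Janson, 1997, Chapter 5) now yields

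$$
\|Y\|_{L^8}^2\le\sum_j7^j\|Y_j\|_{L^2}^2\lesssim\|Y_0\|_{L^2}^2+\|Y_1\|_{L^2}^2\le\|Y\|_{L^2}^2 .
$$

By interpolation, the $L^1$ and $L^8$ norms of $Y$ are comparable. Also $\|(Z/d)^{\pm1}\|_{L^8}\lesssim1$ by Jensen's inequality. Hölder's inequality then gives

$$
\|A_M\|_{L^4}\asymp\|A_M\|_{L^2}\asymp\|Y\|_{L^2}/d\ge\sigma\|a_M\|/d .
$$

Now $\langle a,\eta\rangle$ equals $a_0+T^{(1)}A_1+T^{(2)}A_2$ plus conditionally centred sampling noise. At scale $t$ the lengths are independent, with means and standard deviations of order $t$. So, given $\pi$, the first part has second moment of order $a_0^2+t^2A_1^2+t^2A_2^2$. At any scale up to $t$, the noise has $L^4$ norm $O(\sqrt t\,(\|a_1\|+\|a_2\|))$, and $\sqrt t\le\tau_t$. Both claims follow. ∎

**Proof of Proposition S2.1.** Use the same $\mathcal F$-variables for both records, and couple $\zeta\sim\nu_+$ with $\zeta'\sim\nu_-$ as follows.

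If $B\le1/2$, then $\Psi''\ge\sigma^{-2}$, and we use the quantile coupling. Put $\delta=4\beta\sigma|\gamma|$, and suppose $\gamma\ge0$, the other case being symmetric. By (S2), both $\nu_+(\zeta)/\nu_-(\zeta)$ and $\nu_-(\zeta-\delta)/\nu_+(\zeta)$ are nondecreasing. Likelihood ratio order implies stochastic order, so $|\zeta-\zeta'|\le\delta$. If $B>1/2$, we use a maximal coupling.

In both cases, assign each of the $r$ tokens to feature 1 or 2 using a uniform variable shared by the two records. Let $\kappa=s'-s$, so that $\Delta=(\kappa\eta,\kappa(\xi+\kappa)/2)$.

*The mean.* Exchanging the two features exchanges $P_+$ and $P_-$. So $\mathbb E\Delta=-(\mathbb E_+\xi\eta,\,0)$.

Next, swap all $J$ pairs, and swap the positive and negative halves of each column of $U_0$. This negates $V_1$ and $U_0$, so it preserves the law of $\pi^{(1)}$. Hence $\mathbb E_+(\pi_1-\pi_2)=0$, and the multinomial moment formulas give

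$$
\mathbb E_+\xi\langle a,\eta\rangle=\mathbb E_+\big[(\pi_1-\pi_2)\{T^{(1)}(T^{(1)}-1)A_1+T^{(1)}T^{(2)}A_2\}\big].
$$

We have $\pi_1-\pi_2=(\pi_1+\pi_2)\tanh\zeta$. By (S1) and (S3), $\|\mathbb E_+[\pi_1-\pi_2\mid\mathcal F]\|_{L^2}\lesssim\beta\sigma/d$. Lemma S3.2 therefore bounds the display by $O(\beta\tau_t(\lambda/t)^2)(a^\top\Omega_ta)^{1/2}$. Duality gives the first claim.

*The second moment on $\{B\le1/2\}$.* Given $\mathcal F,\zeta,\zeta'$, the variable $|\kappa|$ is binomial with second moment at most $r^2\delta^2+r\delta$. Since $\|r\|_{L^q}\lesssim\bar\lambda/d$ for fixed $q$, and $\tau_{\bar\lambda}\ge d$,

$$
\|r^2\delta^2+r\delta\|_{L^2}\lesssim\beta^2\tau_{\bar\lambda}^2+\beta\tau_{\bar\lambda}\le(\beta^2+\beta/d)\tau_{\bar\lambda}^2 .
$$

Given also $\kappa$, the variable $\xi+\kappa$ is a sum of independent signs over the unchanged tokens. Each sign has mean $(\rho+\rho'-1)/(1-|\rho-\rho'|)$, which is at most $|\tanh\zeta|\vee|\tanh\zeta'|$ in absolute value. So the conditional second moment of $\xi+\kappa$ is at most $r+r^2(\zeta^2+\zeta'^2)$, whose $L^2$ norm is $O(\tau_t^2)$.

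Lemma S3.2 also gives $\|\eta^\top\Omega_t^{-1}\eta\|_{L^2}\lesssim d$. By Cauchy–Schwarz, this event contributes $O((\beta^2+\beta/d)\bar\lambda^2/t^2)$.

*The second moment on $\{B>1/2\}$.* Since $\nu_-/\nu_+=e^{-4\beta\gamma\zeta/\sigma}$,

$$
\mathbb P(B>1/2,\ \zeta\ne\zeta')\le\mathbb E\big[\mathbb I\{B>1/2\}\,4\beta|\gamma\zeta|/\sigma\big]\lesssim\beta\,\mathbb P(B>1/2)^{1/2}\lesssim\beta d^{-7}.
$$

The last step uses $\mathbb E|B|^{56}\lesssim\sigma^{56}\le d^{-14}$. We always have $\|\Delta\|_t^2\lesssim\lambda^2t^2/\tau_t^4\le d^6\lambda^2/t^2$, so this event contributes $O(\beta\lambda^2/(dt^2))$. ∎

### S3.2 Good Records

For the rest of the supplement, all patients follow $P_+$ and have scale $t\ge t_0$. We write $\tau=\tau_t$ and $\Omega=\Omega_t$.

By Lemma S3.2 and the Paley–Zygmund inequality, there is an absolute $\varepsilon_0>0$ with $\mathbb P(\langle a,\eta\rangle^2\ge a^\top\Omega a/4)\ge\varepsilon_0$ for all $a$. Call a patient *good* if

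$$
|\gamma|\le K,\qquad|B|\le K\sigma,\qquad K^{-1}\le d(\pi_1+\pi_2)\le K,\qquad\frac t{2Kd}\le r\le\frac{4Kt}d .
$$

This event lies in $\mathcal F$. Given the first three conditions, the fourth fails with probability $O(d/t)$ by Chebyshev's inequality. Fix $K$ so that a patient is good with probability at least $1-\varepsilon_0/2$. Conditionally on being good, a record then satisfies Lemma S3.1, and for all $a$,

$$
\mathbb P\big(\langle a,\eta\rangle^2\ge a^\top\Omega a/4\ \big|\ \text{good}\big)\ge\varepsilon_0/2.\tag{S5}
$$

**Lemma S3.3.** Consider $m\le\beta^{-2}$ independent good patients, and condition on $\mathcal F$. For every $\kappa\in\mathbb Z^m$:

(a) $\mathrm{TV}(s+\kappa,s)\lesssim\|\kappa\|/\tau$;

(b) $\mathbb E\langle\kappa,\xi\rangle^2\lesssim\tau^2\|\kappa\|^2$;

(c) $\mathbb P(s_i=j)\gtrsim1/\tau$ whenever $|2j-r_i|\le12\tau$.

*Proof.* For one patient, $\zeta/\sigma$ has density proportional to $\exp\{-(y-\beta\gamma)^2-\phi(y)^2\}$, where $\phi(y)=(B-\log\cosh\sigma y)/\sigma$. Here $|\phi(y)|\le K+|y|$ and $|\phi'|\le1$. So this density is $O(e^{-y^2/2})$, is bounded below on any fixed bounded interval, and has logarithmic derivative $O(1+|y|)$.

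Since $r\sigma\asymp\tau$ and $r\lesssim\tau^2$, we get $\mathbb E\xi^2\lesssim\tau^2$. By (S3), $|\mathbb E\xi|\lesssim\beta\tau$. This proves (b).

Let $g$ be the density of $\rho$. By a change of variables, $g$ vanishes at 0 and 1, satisfies $\int((\sqrt g)')^2\lesssim\sigma^{-2}$, and is at least of order $1/\sigma$ on $|\rho-1/2|\le(12K+1)\sigma$.

Let $O_1<\dots<O_{r+1}$ be the order statistics of $r+1$ independent uniform variables, and set $O_0=0$ and $O_{r+2}=1$. The beta integral gives

$$
P(j):=\mathbb P(s=j)=\frac{\mathbb E\,g(O_{j+1})}{r+1},\qquad-1\le j\le r+1 .
$$

For $j$ as in (c), $O_{j+1}$ has mean within $12K\sigma$ of $1/2$ and variance at most $\sigma^2/4$. This proves (c).

For (a), the triangle inequality in $L^2$ and Cauchy–Schwarz give

$$
\sum_j\Big(\sqrt{P(j)}-\sqrt{P(j-1)}\Big)^2\le\frac1{r+1}\,\mathbb E\sum_{j=0}^{r+1}(O_{j+1}-O_j)\int_{O_j}^{O_{j+1}}((\sqrt g)')^2\lesssim\frac1{r^2\sigma^2}.
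$$

The last step holds because the spacing containing a given point has mean at most $2/(r+2)$. So a unit shift has Hellinger distance $O(1/\tau)$. The triangle inequality and subadditivity over patients give (a). ∎

### S3.3 Exact Arithmetic Corrections

We use Siegel's lemma (Hindry and Silverman, 2000, Lemma D.4.1). It states that $D$ homogeneous integer equations in $m>D$ unknowns, with coefficients bounded by $A\ge1$, have a nonzero integer solution bounded by $(mA)^{D/(m-D)}$.

Put $m_0=202d$. It follows that any $m_0$ vectors in $\mathbb Z^{2d}$ with entries bounded by $2t$ satisfy a linear relation whose coefficient vector $\kappa$ obeys

$$
\gcd(\kappa)=1,\qquad\|\kappa\|_1\le m_0(2m_0t)^{1/100}\le t^{0.02}.\tag{S6}
$$

The next lemma corrects the linear coordinates of $\Xi$.

**Lemma S3.4.** Fix $u\in\mathbb Z^{2d}$ with first coordinate zero and $\|u\|_\infty\le d^2t$. For $10m_0$ independent good patients, with probability at least $1/32$ there is an integer vector $\kappa$ with $\sum_i\kappa_i\eta_i=u$ and $\|\kappa\|\le t^{0.9}$.

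*Proof.* Let $L=\lceil(d^2t)^{1/4}\rceil$. Expand $u=\sum_{j=0}^3L^ju^{(j)}$, where each $u^{(j)}$ has first coordinate zero and $\|u^{(j)}\|_\infty\le L$. Adding and subtracting $2Le_2$ from each digit writes $u$ as a sum of five terms $\ell u'$. In each term, $|\ell|\le2L^3\le t^{0.8}$, the first coordinate of $u'$ is zero, and $L\le\|u'\|_\infty\le3L$. We devote two blocks of $m_0$ patients to each term.

Within a block, write $\eta_i=\eta_i^0+\chi_iu'$. Here $\eta_i^0$ is a fixed representative of smallest supremum norm in the coset $\eta_i+\mathbb Zu'$. Then $\|\eta_i^0\|_\infty\le2t$ and $|\chi_i|\le4t/L$. Choose a relation (S6) among the $\eta_i^0$, as a function of those vectors only. Then

$$
\sum_i\kappa_i\eta_i=Yu',\qquad Y=\sum_i\kappa_i\chi_i,\qquad|Y|\le t^{0.8}.
$$

Let $\delta=\sum_i\mathrm{TV}(\chi_i+1,\chi_i\mid\eta_i^0)$. By Lemma S3.1,

$$
\mathbb E\delta=m_0\,\mathrm{TV}(\eta+u',\eta)\le t^{-0.2}.
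$$

For any prime $\mathfrak p$, some $\kappa_i$ is invertible modulo $\mathfrak p$. The conditional probabilities of the residues of that $\chi_i$ differ from each other by at most $\delta$. Therefore $\mathbb P(\mathfrak p\text{ divides }Y)\le1/\mathfrak p+t^{-0.2}$. Letting $\mathfrak p\to\infty$ gives $\mathbb P(Y=0)\le t^{-0.2}$.

Let $Y$ and $Y'$ come from the two blocks. A nonzero $Y$ has $O(\log t)$ prime factors, all at most $t$. Hence

$$
\mathbb P\big(Y=0\text{ or }\gcd(Y,Y')>1\big)\le\sum_{\mathfrak p}\mathfrak p^{-2}+O(t^{-0.2}\log t)\le\tfrac12 ,
$$

using $\sum_{\mathfrak p}\mathfrak p^{-2}<0.46$. Outside this event, Bézout's identity gives $\ell=aY+a'Y'$ with $0\le a'<|Y|$ and $|a|\le|\ell|+|Y'|$. This represents $\ell u'$ with coefficients of norm at most $3t^{0.82}$. The five terms use independent blocks, so all succeed with probability at least $2^{-5}$. ∎

The next lemma shows that the quadratic coordinate alone can absorb a constant fraction of the shifts in its natural range.

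**Lemma S3.5.** Let $G$ consist of $5m_0\le\beta^{-2}$ independent good patients. Then

$$
\sum_{z\in\mathbb Z,\ |z|\le2\tau^2}\operatorname{ov}_G(0,z)\gtrsim\tau^2 .
$$

*Proof.* Condition on $\mathcal F$, and split $G$ into five blocks. In block $j$, choose a relation $\kappa^{(j)}$ among the $\eta_i$ as in (S6), and put $\ell_j=\|\kappa^{(j)}\|$.

For each integer $X\ge1$ there is an integer vector $\varphi_j(X)$, supported on the block, with

$$
\langle\kappa^{(j)},\varphi_j(X)\rangle=X,\qquad\|\varphi_j(X)\|\le X/\ell_j+t^{0.1}.
$$

To construct it, round $X\kappa^{(j)}/\ell_j^2$, which leaves an error of at most $t^{0.02}$ in the inner product. Since $\gcd(\kappa^{(j)})=1$, an integer correction exists. Pick a nonzero entry of $\kappa^{(j)}$, reduce the other coordinates of the correction modulo that entry, and adjust the remaining coordinate. All entries of the correction are then at most $2t^{0.02}$.

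Let $X_j$ and $Z_j$ be independent and uniform on $[R_j]$ and $[L_j]$, where $R_j=\lceil\varepsilon\tau\ell_j\rceil$ and $L_j=\lceil\varepsilon\tau/\ell_j\rceil$. Set

$$
\tilde s=s+\sum_j\varphi_j(X_j)+\sum_jZ_j\kappa^{(j)} .
$$

The displacement has norm $O(\varepsilon\tau)$. By Lemma S3.3(a), $\mathrm{TV}(\tilde s,s)\le0.01$ for small $\varepsilon$.

Let $\mathcal G$ be generated by $\mathcal F$, $s$ and $X$. When $\Xi_G$ is computed from $\tilde s$, its linear coordinates are $\mathcal G$-measurable. Its quadratic coordinate is

$$
Q=Q_0+\sum_j\Big\{Z_j\big(\tfrac12\langle\kappa^{(j)},\xi\rangle+X_j\big)+\tfrac12Z_j^2\ell_j^2\Big\},
$$

where $Q_0$ is $\mathcal G$-measurable and $Q-Q_0\in\mathbb Z$. By Lemma S3.3(b), $\mathbb E|Q-Q_0|\lesssim\varepsilon\tau^2$. Fix $\varepsilon$ so that also $|Q-Q_0|\le\tau^2$ with probability at least $0.99$.

*Collision probability.* Let $Q'$ be formed with an independent copy $Z'$ of $Z$, and let $\delta_j=Z_j-Z_j'$. We claim that $\mathbb P(Q=Q')\lesssim\tau^{-2}$.

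Three or more of the $\delta_j$ vanish with probability at most $10\max_jL_j^{-3}\le\tau^{-2}$. Otherwise three are nonzero, and by a union bound we may take them to be $\delta_1,\delta_2,\delta_3$. Let $g$ be their greatest common divisor. Given all variables except $X_1,X_2,X_3$, a collision prescribes the value of $\delta_1X_1+\delta_2X_2+\delta_3X_3$.

Reduce this equation modulo $\delta_1$. At most $g|\delta_1|$ pairs of residues of $(X_2,X_3)$ solve it. Each pair has probability at most $4/\delta_1^2$, because $R_2,R_3\ge|\delta_1|$. Given $X_2$ and $X_3$, the value of $X_1$ is determined. So the collision probability is at most $4g/(|\delta_1|R_1)$.

The same bound holds with index 2 or 3 in place of 1. Taking the geometric mean and using $L_jR_j\ge(\varepsilon\tau)^2$, the probability is at most

$$
\frac{4g}{(\varepsilon\tau)^2}\prod_{j=1}^3\Big(\frac{L_j}{|\delta_j|}\Big)^{1/3}.
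$$

Each value of $\delta_j$ has probability at most $1/L_j$. So, for each integer $e\ge1$,

$$
\mathbb E\big[(L_j/|\delta_j|)^{1/3};\ \delta_j\ne0,\ e\text{ divides }\delta_j\big]\le3/e .
$$

The claim follows from $\sum_{e\ge1}e\,(3/e)^3<\infty$.

*From collisions to overlap.* Let $f$ be the mass function of $Q$ given $\mathcal G$. The claim says that $\mathbb Ef(Q)\le C\tau^{-2}$. Let $\mathcal E$ be the event on which all of the following hold:

- $f(Q)\le100C\tau^{-2}$;
- $|Q-Q_0|\le\tau^2$;
- at the point $\tilde s$, the mass function of $\tilde s$ given $\mathcal F$ is at most twice that of $s$.

The last condition fails with probability at most $2\,\mathrm{TV}(\tilde s,s)$, so $\mathbb P(\mathcal E)\ge0.96$.

Put $f_0(y)=\mathbb P(Q=y,\mathcal E\mid\mathcal G)$. The law of $\tilde s$ restricted to $\mathcal E$ is at most twice the law of $s$. Therefore

$$
\operatorname{ov}_G(0,z)\ge\tfrac12\,\mathbb E\sum_y\min\{f_0(y),f_0(y+z)\}\ge\frac{\tau^2}{200C}\,\mathbb E\sum_yf_0(y)f_0(y+z).
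$$

Summing over $|z|\le2\tau^2$ gives $\frac{\tau^2}{200C}\,\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal G)^2\big]\gtrsim\tau^2$. ∎

### S3.4 Smoothness of the Table

**Proof of Proposition S2.2.** We first show that $O(d)$ independent good patients satisfy

$$
\operatorname{ov}(v)\gtrsim1\qquad\text{for every }v=(u,q)\in\mathbb L\text{ with }\|v\|_t\le1.\tag{S7}
$$

We use patients 1 and 2, a middle group of $m'+1+10m_0$ patients, and a last group $G'$ of $5m_0$ patients. Here $m'$ is a large absolute multiple of $d$.

*Step 1: the linear coordinates.* Move patient 1 by $1$ and patient 2 by $a=\lfloor\tau\rfloor$. The remaining target is $u'=u-\eta_1-a\eta_2$. A good patient has $\mathbb E\,\eta^\top\Omega^{-1}\eta\le4d$. So $u'^\top\Omega^{-1}u'\lesssim d\tau^2$ with probability at least $1/2$.

We apply the small-ball argument of Koltchinskii and Mendelson (2015) to the first $m'$ middle patients. Complements of slabs have VC dimension $O(d)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{d/m'})$ (Vershynin, 2018, Theorem 8.3.23). By (S5), with probability at least $1/2$,

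$$
\sum_{i}\eta_i\eta_i^\top\succeq(\varepsilon_0m'/16)\,\Omega .
$$

The least-norm real solution of $\sum_i\kappa_i\eta_i=u'$ then has squared norm $O(d\tau^2/m')$.

Round this solution. The residual has first coordinate at most $m'/2$ in absolute value, and we cancel that coordinate by moving one further patient. What remains has supremum norm at most $2m't\le d^2t$, so Lemma S3.4 applies to the last $10m_0$ middle patients.

Thus, with probability at least $2^{-7}$, there is an $\mathcal F$-measurable integer move $\kappa$ of the middle group with

$$
\sum_i\kappa_i\eta_i=u',\qquad\|\kappa\|\lesssim\tau\sqrt{d/m'} .
$$

*Step 2: the quadratic coordinate.* Condition on $\mathcal F$ and on the success of Step 1. Let $P$ be the law of the middle group's vector $s$. Restrict the measure $\min\{P(s),P(s+\kappa)\}$ to the set where the move changes the quadratic coordinate by at most $\tau^2$. By Lemma S3.3(a) and (b), the restricted measure has mass at least $1/2$ once $m'/d$ is large.

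The moves of patients 1 and 2 change the quadratic coordinate by

$$
\tfrac12(\xi_1+1)+\tfrac12a(\xi_2+a)=s_1+as_2+\text{constant}.
$$

As $(s_1,s_2)$ ranges over $0\le\xi_1<2a$ and $|\xi_2|\le10\tau$, this change takes every value of its coset of $\mathbb Z$ in $[-4\tau^2,4\tau^2]$. By Lemma S3.3(c), each such pair and its image under the move have probability at least a fixed multiple of $\tau^{-2}$. Give each pair that weight.

Take the product of these two measures. Both the product and its image under the moves are dominated by the true conditional law. The total change in $\Xi$ lies in $\mathbb L$ and has linear part $u$, so it equals $v-(0,z)$ for an integer $z$. Every integer $|z|\le2\tau^2$ receives mass at least of order $\tau^{-2}$. Letting $G'$ absorb $(0,z)$, Lemma S3.5 gives

$$
\operatorname{ov}(v)\gtrsim\tau^{-2}\sum_{|z|\le2\tau^2}\operatorname{ov}_{G'}(0,z)\gtrsim1 .
$$

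This proves (S7).

Choose $C_1$ so that $C_1d$ is at least four times the number of good patients used. By Markov's inequality, $C_1d$ unconditioned patients include enough good ones with probability at least $1/3$. Conditioning on which patients are good, and on the unused records, shows that (S7) holds for such a group too.

*Step 3: many groups.* We use Mineka's decomposition. The set $G$ contains $g=\lfloor k/(C_1d)\rfloor$ disjoint groups of $C_1d$ patients. Let $v\in\mathbb L$ with $\|v\|_t\le1$, and let $o\gtrsim1$ be the overlap of one group.

The law of that group's data dominates both a measure of mass $o$ and its translate by $v$. So with probability $o$, the data are an independent term plus $v$ times a fair $\{0,1\}$ coin. Condition on everything except the coins. Their number $L$ has law $\operatorname{Bin}(g,o)$.

Let $b_j$ be the mass function of $\operatorname{Bin}(L,1/2)$. Then

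$$
\sum_j(\sqrt{b_j}-\sqrt{b_{j-1}})^2\le\sum_j\frac{(b_j-b_{j-1})^2}{b_j+b_{j-1}}=\frac2{L+1}.
$$

Hence

$$
h^2(\mathcal D_G+v,\mathcal D_G)\le\mathbb E\frac{2}{L+1}\le\frac2{(g+1)o}\lesssim\frac dk .
$$

Finally, any $v\in\mathbb L$ is a sum of $\lceil2\|v\|_t\rceil$ lattice vectors of norm at most one, obtained by rounding equally spaced points on the segment from $0$ to $v$. The triangle inequality for $h$ completes the proof. ∎
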